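# A Shared Critic Never Lets the Actor Settle: Arcsine Laws for Value Mismatch under Natural Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2026) train one softmax policy across bandit environments with a common optimal arm, and show that sharing the critic changes the learning path but not its limit. We ask what this value mismatch does under the natural policy gradient. The limit is then lost. For any number of arms and any constant step size, any mismatch at the optimal arm rules out convergence to that arm almost surely.

For two arms we determine what replaces convergence. Above an explicit threshold, the fraction of rounds spent on the wrong arm converges in distribution to a generalized arcsine law. Its mean does not depend on the step size and can be arbitrarily close to one. At the threshold, the expected regret is asymptotic to an explicit multiple of $T/\log^*T$. Below it we find three further regimes and their exact orders. An environment-conditioned critic has the same expected log-odds at every time, yet it converges monotonically.

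## 1 Introduction

An action-independent baseline leaves the mean of a policy gradient update unchanged, but it can change the law of the learning process (Chung et al., 2021; Mei et al., 2022). Liu et al. (2026) identify a common source of this effect. A critic shared across environments predicts their average value, so it is too low in easy environments and too high in hard ones. In their bandit model, this *value mismatch* reverses a positive fraction of all updates forever. The policy converges anyway, because the reversed updates shrink with the score vector near the optimum.

The natural gradient (Kakade, 2001) is designed to undo this shrinkage. Under it, samples of the optimal arm keep moving the logits by a constant amount, and the shared critic centers these moves at zero. All progress is then carried by rare, very large updates from the other arms. Do the rare updates win?

They do not. Table 1 previews the answer for two arms with gap $\Delta$ and two equally likely environments that shift all rewards by $+e$ and $-e$. The factor $\Lambda(T)=(\log T)^{1+o(1)}$ is defined in (5).

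| Offset | Shared critic | Conditional critic |
|---|---|---|
| $0<e\le\Delta/2$, with $\eta e\le1$ | $\asymp\sqrt T/\Lambda(T)$ | $O(\log T)$ |
| $\Delta/2<e\le\Delta$ | $\asymp T/\Lambda(T)$ | $O(\log T)$ |
| $e>\Delta$ | $\sim\frac\Delta2(1-\frac\Delta e)T$ | $O(\log T)$ |

*Table 1: Expected regret of natural policy gradient with step size $\eta$, started at the uniform policy.*

We make two contributions. First, for two arms we derive the limit law of the time spent on each arm, the exact condition for linear regret, and the regret orders when that condition fails (Propositions 2 and 3). Second, for any number of arms we show that mismatch prevents convergence and forces polynomial regret (Proposition 4).

## 2 Related work

**Baselines in natural policy gradient.** Chung et al. (2021) and Mei et al. (2021) show that on-policy natural gradient can commit to a wrong arm when its baseline is too low. Mei et al. (2022) prove that the value baseline repairs this. Their result allows any constant step size when mean rewards are observed, and uses a decaying, reward-dependent step size when rewards are noisy. A shared critic turns the environment index into reward noise. We thus treat the remaining case of an exact value baseline, noisy rewards and a constant step size. We know of no earlier limit law or sharp regret rate for it.

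**The ordinary gradient.** Softmax policy gradient converges almost surely at every constant step size (Mei et al., 2024; Robertson et al., 2025; Liu et al., 2026). Its expected regret can be polynomial for large steps, but small steps remove the problem (Baudry et al., 2025; Lattimore, 2026). Our threshold does not involve the step size. Aliased critics can also bias the update through bootstrapping (Lambrechts et al., 2025; Gözel, 2026), whereas every update here is unbiased.

**Occupation times.** The limit distribution is due to Lamperti (1958). It also arises for random walks perturbed on a finite set, whose scaling limits are skew Brownian motions (Harrison and Shepp, 1981; Iksanov and Pilipenko, 2016). Our perturbation is not local, and its strength depends on the occupation measure that it creates. We use Kac's (1949) transform method, a discrete Tanaka formula and Lyapunov functions (Menshikov et al., 2016). The new step is the recursion between scales in Lemma 8.

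## 3 Problem setting: one natural actor, many environments

**The bandit model.** We use the model of Liu et al. (2026). There are $K\ge2$ arms and finitely many environments $z$, with probabilities $q_z>0$ and deterministic rewards $r_z(a)$. One arm $a^*$ is strictly optimal in every environment. Write
$$\bar r(a)=\sum_zq_zr_z(a),\qquad V_z^\pi=\sum_a\pi(a)r_z(a),\qquad \bar V^\pi=\sum_zq_zV_z^\pi .$$

Fix $\eta>0$ and finite initial logits $\theta_0$. In round $t$, draw $Z_t\sim q$ and $a_t\sim\pi_t=\operatorname{softmax}(\theta_t)$ independently, and set
$$\theta_{t+1}=\theta_t+\eta\,\frac{r_{Z_t}(a_t)-B_t}{\pi_t(a_t)}\,\mathbf e_{a_t}.\tag{1}$$
The shared baseline is $B_t=\bar V^{\pi_t}$ and the conditional baseline is $B_t=V_{Z_t}^{\pi_t}$. The Fisher matrix $\operatorname{Diag}(\pi)-\pi\pi^\top$ maps $\mathbf e_a/\pi(a)$ to $\mathbf e_a-\pi$, so (1) is the natural-gradient form of their Algorithm 1. The expected regret is
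$$R_T=\sum_{t<T}\mathbb E\big[\bar r(a^*)-\bar V^{\pi_t}\big].$$

**Two arms.** When $K=2$, label the optimal arm $+$ and its rival $-$. Put $X_t=\theta_t(+)-\theta_t(-)$ and $\Delta=\bar r(+)-\bar r(-)$. The following elementary fact is our reference point.

**Proposition 1 (Equal means, and a conditional ratchet).** *Let $K=2$. Under either baseline, $\mathbb EX_t=X_0+\eta\Delta t$ for all $t$. Under the conditional baseline, $X_t$ increases at every step, $X_t\to\infty$, and $R_T=O(\log T)$.*

From now on the baseline is shared.

## 4 Value mismatch changes the long-run behavior

### 4.1 Two arms: an arcsine law

Let $\sigma_\pm^2=\operatorname{Var}r_Z(\pm)$, where $Z\sim q$. In Sections 4.1 and 4.2 we assume that both variances are positive. Define
$$\alpha=\mathbb E\,[r_Z(-)-\bar r(+)]_+,\qquad \beta=\mathbb E\,[\bar r(-)-r_Z(+)]_+,\qquad \chi=\frac{\beta\sigma_+^2}{\Delta\sigma_-^2}.\tag{2}$$
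Here $\alpha$ measures how much easy environments reinforce the rival at the optimal corner. Similarly, $\beta$ measures how much hard environments suppress the optimal arm at the wrong corner. Let $\varrho$ be the largest nonnegative fixed point of $\Psi$, and define $w$, by
$$\Psi(\varrho)=\frac{\alpha\sigma_-^2+\beta\sigma_+^2\varrho}{(\Delta+\alpha)\sigma_-^2+(\Delta+\beta)\sigma_+^2\varrho},\qquad w=\frac{\varrho\sigma_+}{\varrho\sigma_++\sigma_-}.\tag{3}$$
Solving the fixed-point equation shows that $w>0$ if and only if $\alpha>0$ or $\chi>1$.

**Proposition 2 (The time spent on the wrong arm).** *For every $\eta>0$ and every initialization, the fraction of the first $T$ rounds in which the rival is drawn converges in distribution to a random variable $W$. If $w=0$, then $W=0$. Otherwise*
$$\mathbb P(W\le x)=\frac2\pi\arctan\left(\frac{1-w}{w}\sqrt{\frac{x}{1-x}}\right),\qquad 0\le x<1.\tag{4}$$
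*In both cases $R_T/T\to\Delta w$.*

For the rewards $(1,0.9)$ and $(0.2,0)$ in Figure 3 of Liu et al. (2026), we get $w\approx0.30$. In the limit, about $26\%$ of runs have drawn the wrong arm more often than the right one.

The mean $w$ can be arbitrarily close to one. Start from an instance with $\alpha,\beta>0$. Add an environment of probability $\epsilon$ in which the optimal arm pays $\epsilon^{-2/3}$ and the rival pays $0$. As $\epsilon\to0$, the quantities $\Delta,\alpha,\beta,\sigma_-$ tend to their original values, while $\sigma_+\to\infty$. Since $\varrho\ge\min\{\alpha/(\Delta+\alpha),\beta/(\Delta+\beta)\}$, it follows that $w\to1$. Mapping the rewards affinely into $[0,1]$ does not change $w$.

### 4.2 Two arms: regret at and below the threshold

Let $\log^*T$ be the number of logarithms needed to bring $T$ down to at most $1$. Define
$$\Lambda(T)=\Big(\frac{2\Delta}{\eta\sigma_+^2}\Big)^{\log^*T}\cdot\log T\cdot\log\log T\cdot\log\log\log T\cdots,\tag{5}$$
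where the product contains the iterated logarithms that exceed $1$. We say that the rewards *overlap* if $\max_zr_z(-)>\min_zr_z(+)$. This always holds when $\alpha+\beta>0$.

**Proposition 3 (Four sublinear regimes).** *Suppose $\alpha=0$.*

1. *If $\chi=1$, then $\displaystyle R_T\sim\frac{\sigma_+}{\sigma_-}\,\frac{\Delta\beta}{\Delta+\beta}\,\frac{T}{\log^*T}$.*
2. *If $0<\chi<1$, then $R_T\asymp T\chi^{\log^*T}$.*
3. *If $\beta=0$, then $R_T=O(T/\Lambda(T))$. If the rewards also overlap, then $R_T\asymp T/\Lambda(T)$.*
4. *If the rewards do not overlap, $\bar V^{\pi_0}\ge\max_zr_z(-)$, and $\eta(\bar r(+)-\min_zr_z(+))\le1$, then $R_T\asymp\sqrt T/\Lambda(T)$.*

For example, two equally likely environments with rewards $(13,6)$ and $(1,0)$ have $\alpha=0$ and $\chi=1$. Their regret is asymptotic to $\frac85T/\log^*T$ at every step size.

**Why iterated logarithms appear.** The following picture is informal. At depth $x=|X_t|$, the unlikely arm is drawn with probability about $e^{-x}$ and causes a jump of order $e^x$. On scale $y$, each round at depth below $\log y$ therefore gives a constant mean push into the two half-lines. These pushes determine the occupation density at depth $y$. The vector $F$ of total pushes thus satisfies
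$$F(y)\approx(\log y)\,MF(\log y),\qquad M=\frac2\eta\begin{pmatrix}(\Delta+\alpha)/\sigma_+^2&(\Delta+\beta)/\sigma_-^2\\ \alpha/\sigma_+^2&\beta/\sigma_-^2\end{pmatrix}.\tag{6}$$
Reaching the scale $\sqrt T$ takes about $\log^*T$ iterations. The leading eigenvector $(1,\varrho)$ of $M$ divides the time between the arms, and it does not depend on $\eta$. At the threshold $M$ has a nontrivial Jordan block, which produces $T/\log^*T$.

### 4.3 Many arms: the destination is lost

**Proposition 4 (No convergence under any mismatch).** *Let $K\ge2$ and $\eta>0$, and suppose that $r_z(a^*)$ is not constant in $z$.*

1. *Almost surely $\liminf_t\pi_t(a^*)<1$. Moreover, $R_T=\Omega(\sqrt T/\log^{5/2}T)$.*
2. *If there are environments $E,H$ with $\min_{a\ne a^*}r_E(a)>\bar r(a^*)$ and $r_H(a^*)<\min_a\bar r(a)$, then $R_T=\Omega(T)$.*

Part 1 uses exactly the hypothesis under which Liu et al. (2026, Proposition 3) obtain recurring drawdowns along a convergent path.

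## 5 Discussion, limitations, and conclusion

**Step size versus centering.** For rewards in $[0,1]$, update (1) with the constant baseline $1$ is loss-based Exp3. Its regret from the uniform policy is at most $(\log K)/\eta+\eta KT/2$ (Lattimore and Szepesvári, 2020, Chapter 11), so its long-run loss per round vanishes with $\eta$. The loss $\Delta w$ of the exact shared value does not.

**Scope of the theory.** The exact results concern two arms with positive variances. We do not determine the limit law for $K\ge3$, or the exact order for nonoverlapping rewards outside Proposition 3(4). The critics are oracles, and each update uses one importance-weighted sample without clipping. Some limits are approached on the scale of $\log^*T$, so they are not forecasts for a practical training budget.

**Conclusion.** Whether value mismatch affects only the path depends on the optimizer. Under the natural gradient, two critics can give identical expected log-odds while one converges monotonically and the other spends a random, nonvanishing share of its time on the wrong arm.

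## A Proof of Proposition 1

Under either baseline, the conditional mean increment of $\theta(a)$ is $\eta(\bar r(a)-\bar V^{\pi_t})$. This gives $\mathbb EX_t$.

Under the conditional baseline, drawing arm $\pm$ in environment $z$ adds $\eta(r_z(+)-r_z(-))e^{\mp X_t}$ to $X_t$. These increments are positive and bounded away from zero on compact sets, so $X_t\uparrow\infty$. Each rival draw adds at least a fixed constant. After $O(\log T)$ such draws we have $X_t\ge\log T$, and the expected number of further rival draws before time $T$ is at most one. ∎

## B The discounted occupation measure

**Proof idea.** We discount the chain at rates of order $N^{-2}$ and integrate test functions against its occupation measure. This makes (6) rigorous, with errors that are summable along the sequence $N,\log N,\log\log N,\dots$

**Proof convention.** Here $K=2$ and $\sigma_\pm>0$. The real parameter $N$ is large. Positive constants $c,C$ and implied constants may depend on the instance, $\eta$, $X_0$ and the numbers $s_\pm$ below. They do not depend on $N$, on the scales $y,u$, or on the test function. We identify the labels $\pm$ with $\pm1$.

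**Branches.** A state $X$ has *side* $j=+$ if $X\ge0$ and $j=-$ otherwise. Its *depth* is $x=|X|$. Put
$$\xi_j=\eta(r_Z(j)-\bar r(j)),\qquad J_j=\eta(\bar r(j)-r_Z(-j)).$$
Substituting $\bar V^\pi$ into (1) shows that the next state $X'$ satisfies
$$jX'=\begin{cases}x+\xi_j-e^{-x}J_{-j}&\text{if arm }j\text{ is drawn},\\ x-\xi_{-j}+e^xJ_j&\text{if arm }-j\text{ is drawn}.\end{cases}\tag{7}$$
We call the first branch a *step* and the second a *jump*. A jump has probability $1/(1+e^x)$.

Let $D\ge1$ bound $|\xi_j|+|J_{-j}|$ for both $j$. Define
$$J_{ij}=[ijJ_j]_+,\qquad a_{ij}=\mathbb EJ_{ij},\qquad v_j=\tfrac12\mathbb E\xi_j^2 .$$
The matrix in (6) has entries $M_{ij}=a_{ij}/v_j$.

**Discounting.** Fix $s_\pm>0$. Put $\varepsilon_j=s_j/N^2$, and let $\varepsilon(X)=\varepsilon_j$ on side $j$. Define
$$\mu(A)=\sum_{t\ge0}\mathbb E\Big[\mathbf 1\{X_t\in A\}\prod_{l=0}^t(1+\varepsilon(X_l))^{-1}\Big].$$
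Write $L\Phi(X)=\mathbb E[\Phi(X')\mid X]-\Phi(X)$. For bounded $\Phi$, shifting the time index gives
$$\int\varepsilon\Phi\,d\mu=\Phi(X_0)+\int L\Phi\,d\mu.\tag{8}$$
Let $\mu_j$ be the part of $\mu$ on side $j$, viewed as a measure on depths, and put $P_j=\varepsilon_j\mu_j([0,\infty))$. Taking $\Phi=1$ gives $P_++P_-=1$. Finally, set
$$g=1+\int(1+|X|)e^{-|X|}\,d\mu,\qquad F_i(y)=\sum_j\int\mathbb E\min\{J_{ij},ye^{-x}\}\,\mu_j(dx).$$
On $[0,\infty)$, each $F_i$ is nondecreasing, concave and $g$-Lipschitz, with $F_i(0)=0$.

**Lemma 5 (Balance identity).** *Let $\phi$ be bounded, nondecreasing, $1$-Lipschitz and zero on $(-\infty,0]$. Then*
$$\int\big[(1+\varepsilon_i)\phi(x)-\mathbb E\phi(x+\xi_i)\big]\mu_i(dx)=\sum_j\int e^{-x}\,\mathbb E\phi(e^xJ_{ij})\,\mu_j(dx)+O(g).$$

*Proof.* Take $\Phi(X)=\phi(iX)$ and consider depth $x$ on side $j$.

If $j=i$, steps contribute $\mathbb E\phi(x+\xi_i)-\phi(x)+O(e^{-x})$ to $L\Phi$. If $j\ne i$, their contribution is bounded and vanishes for $x>D$.

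A jump changes $\Phi$ by $\phi(e^xJ_{ij})+O(1+x)$, and has probability $e^{-x}+O(e^{-2x})$. Since $\phi(e^xJ_{ij})\le De^x$, jumps contribute $e^{-x}\mathbb E\phi(e^xJ_{ij})+O((1+x)e^{-x})$.

Now apply (8), using $\Phi(X_0)\le|X_0|=O(g)$. ∎

We use two test functions. The first is $\min\{[x]_+,y\}$, which leads to
$$k_i(u)=\mathbb E[u+\xi_i]_+-[u]_+,\qquad \ell_i(y)=\int k_i(x-y)\,\mu_i(dx).$$
Since $\xi_i$ is centered and nondegenerate, $k_i$ is nonnegative, continuous and supported in $[-D,D]$, with $k_i(0)>0$ and $\int k_i=v_i$.

The second is $\phi_i(x)=y_i(1-e^{-[x]_+/y_i})$, where $y_i>0$ solves $\mathbb Ee^{-\xi_i/y_i}=1+\varepsilon_i$. A Taylor expansion gives $y_i\sim N\sqrt{v_i/s_i}$.

**Lemma 6 (First estimates).**

1. *For $y\ge0$, $\mu_i([y,y+1])\le C(F_i(y)+g)\le Cg(1+y)$.*
2. *$y_iP_i=\sum_j\int e^{-x}\mathbb E\phi_i(e^xJ_{ij})\,\mu_j(dx)+O(g)$.*
3. *$g\ge cN/\log^2N$, and $\ell_i(y)=F_i(y)+O(g)$ for $0\le y\le\sqrt N$.*
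4. *There is a constant $b_1$ with $\mu([-b_1,b_1])\ge g/2$.*

*Proof.* For $\phi(x)=\min\{[x]_+,y\}$ we have $\mathbb E\phi(x+\xi_i)-\phi(x)=k_i(x)-k_i(x-y)$. Also $\int k_i\,d\mu_i=O(g)$ and $0\le\varepsilon_i\int\phi\,d\mu_i\le y$. Lemma 5 therefore gives
$$F_i(y)-y-Cg\le\ell_i(y)\le F_i(y)+Cg.\tag{9}$$
The kernel $k_i$ is bounded away from zero near the origin. Covering $[y,y+1]$ by boundedly many short intervals proves part 1.

For $\phi=\phi_i$, the integrand on the left of Lemma 5 equals $\varepsilon_iy_i$ when $x\ge D$, and is bounded when $x<D$. This proves part 2.

Part 1 implies $F_i(y)\le Cg\log^2y$ for $y\ge2$. The sum in part 2 is at most $F_i(y_i)$. Hence $1=P_++P_-\le Cg(\log^2N)/N$. Together with (9), this proves part 3.

For $b\ge1$, part 1 also gives
$$\int_{|X|\ge b}(1+|X|)e^{-|X|}\,d\mu\le Cg\,b^2e^{-b}.\tag{10}$$
Part 4 follows because $(1+x)e^{-x}\le1$ and $g\to\infty$. ∎

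**Lemma 7 (A lower bound at every depth).** *Let $i=+$, or let $i=-$ and suppose the rewards overlap. For all $y$ above some constant,*
$$\mu_i([y-D,y+D])+yP_i\ge cg.$$

*Proof.* We first find $\delta\in(0,1)$ such that, from every state, $iX$ increases by at least $\delta$ with probability at least $\delta$.

For $i=+$, draw the more likely arm, with its largest reward if it is $+$ and its smallest if it is $-$. For $i=-$, one of $\bar V^\pi-\min_zr_z(+)$ and $\max_zr_z(-)-\bar V^\pi$ is at least half their sum, which is a positive constant. This handles any compact set of states. At large depth, (7) gives steps of both signs.

Choose $\gamma\ge1$ with $\delta e^{\gamma\delta}\ge2$. For a constant $b\ge1$, define $h(u)=\int[u-t]_+h''(t)\,dt$, where
$$h''(t)=e^{\gamma(t-b)}\quad(t\le b),\qquad h''(t)=e^{-(t-b)/2}\quad(t\ge b).$$
Then $h$ is positive, increasing and $3$-Lipschitz, with $h(u)\le1+3[u]_+$. Let $\Phi(X)=h(\min\{iX,y\})$, with $y\ge b+b_1+2D$, and write $u=iX$. There are four ranges.

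- If $u\le b-\delta$, then $L\Phi\ge\delta h(u+\delta)-h(u)\ge h(u)$.
- If $b-\delta<u\le y-D$, then
$$L\Phi\ge\int k_i(u-t)h''(t)\,dt-C(1+u)e^{-u}\ge ce^{-(u-b)/2}-C(1+u)e^{-u}.$$
These constants do not depend on $b$. Fix $b$ so large that the last term is at most half the preceding one.
- If $|u-y|<D$, then $L\Phi\ge-C$.
- If $u\ge y+D$, only a jump can change $\Phi$, so $L\Phi\ge-3(1+u)e^{-u}$.

By Lemma 6(4) and (10),
$$\int L\Phi\,d\mu\ge cg-C\mu_i([y-D,y+D])-Cg\,y^2e^{-y}.$$
By (8), the left side is at most $1+3yP_i$. Taking $y$ and $N$ large proves the claim. ∎

**Lemma 8 (From scale $u$ to scale $e^u$).** *For $u$ between a sufficiently large constant and $\log N$,*
$$F_i(e^u)=\big(1+O(1/\log u)\big)\,u\sum_jM_{ij}F_j(u).\tag{11}$$
*If row $i$ of $M$ is nonzero, then in the same range $F_i(e^u)\ge cgu$, and*
$$y_iP_i=(1+o(1))F_i(N).\tag{12}$$
*In particular, $g=O(N/\log N)$.*

*Proof.* If row $i$ is zero, both sides of (11) vanish. Assume it is nonzero, and put
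$$m_j(u)=\mu_j([0,u]),\qquad S_i(u)=\sum_ja_{ij}m_j(u).$$

*Step 1: bulk and boundary mass.* Lemma 7 applies to some side $j$ with $a_{ij}>0$. Indeed $a_{++}>0$, and a nonzero second row forces overlap. Since $\log N=o(g)$, summing that lemma over disjoint windows gives
$$S_i(u)\ge cgu.\tag{13}$$

Integrate Lemma 6(3) over $[0,u]$. The integral $\int_0^uk_j(x-y)\,dy$ equals $v_j\mathbf 1\{x\le u\}$ except within distance $D$ of $0$ or $u$. Lemma 6(1) bounds the mass there, so
$$v_jm_j(u)=\int_0^uF_j(y)\,dy+O(F_j(u)+gu).\tag{14}$$
By concavity, the integral is at least $uF_j(u)/2$. Thus $F_j(u)\le C(m_j(u)/u+g)$ for large $u$. Lemma 6(1), the Lipschitz bound on $F_j$, and (13) now give
$$\sum_ja_{ij}\int e^{-|x-u|}\mu_j(dx)\le C\sum_ja_{ij}(F_j(u)+g)\le \frac{CS_i(u)}{u}.\tag{15}$$

*Step 2: the shape of the cutoff does not matter.* Suppose that a function $\psi$ satisfies
$$|\psi(J,x)-J\,\mathbf 1\{x\le u\}|\le Ce^{-|x-u|}\,\mathbf 1\{J>0\}\qquad(0\le J\le D).$$
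Since $\mathbb P(J_{ij}>0)\le Ca_{ij}$, (15) yields
$$\sum_j\int\mathbb E\psi(J_{ij},x)\,\mu_j(dx)=(1+O(1/u))\,S_i(u).\tag{16}$$
We apply this to three functions:
$$\min\{J,\tau\},\qquad \frac1\tau\int_0^\tau\min\{J,t\}\,dt,\qquad \tau(1-e^{-J/\tau}).$$
In the first two, $\tau=e^{u-x}$. In the third, $\tau=y_ie^{-x}$ and $u=\log N$. Each function is nonnegative and lies between $J-J^2/\tau$ and $\min\{J,\tau\}$, so it satisfies the hypothesis.

The first gives $F_i(e^u)=(1+O(1/u))S_i(u)\ge cgu$. The third, with Lemma 6(2), gives (12). Taking $i=+$ then gives $g\log N=O(N)$. Comparing the first two gives, for large $y\le N$,
$$\int_0^yF_i=(1+O(1/\log y))\,yF_i(y).\tag{17}$$
This also holds trivially for a zero row.

*Step 3: closing the recursion.* Insert (17) into (14) to obtain
$$S_i(u)=u\sum_jM_{ij}\big[(1+O(1/\log u))F_j(u)+O(g)\big].$$
There is a $j$ with $M_{ij}>0$ whose own row is nonzero, and for it $F_j(u)\ge cg\log u$. This absorbs the terms $O(g)$ and proves (11). ∎

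**Lemma 9 (Iterating the recursion).** *Let $\varrho_N=F_-(N)/F_+(N)$ and let $N\to\infty$.*

1. *If $\alpha>0$ or $\chi>1$, then $\varrho_N\to\varrho$.*
2. *If $\alpha=0$ and $\chi=1$, then $\varrho_N\sim\beta/((\Delta+\beta)\log^*N)$.*
3. *If $\alpha=0$ and $0<\chi<1$, then $\varrho_N\asymp\chi^{\log^*N}$.*
4. *If $\alpha=\beta=0$, then $g\asymp N/\Lambda(N)$ and $P_-=O(g/N)$. If the rewards also overlap, then $P_-\asymp g/N$.*

*Proof.* Fix a large constant $U$ above which the error factors in (11) lie in $[1/2,2]$. Put $u_0=N$ and $u_{k+1}=\log u_k$, and let $n$ be the last index with $u_n\ge U$. Then $n=\log^*N+O(1)$ and $U\le u_n<e^U$. For each nonzero row, $F_i(u_n)\asymp g$. Since $\log u_{k-1}=u_k\ge2\log u_k$,
$$\sum_{l\le k}\frac1{\log u_l}\le\frac2{\log u_k}\qquad(k\le n).\tag{18}$$
By (11), the ratios $\rho_k=F_-(u_k)/F_+(u_k)$ satisfy
$$\rho_{k-1}=(1+O(1/\log u_k))\,\Psi(\rho_k).$$

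Suppose $\alpha>0$. Then $M^2$ is positive, so by Perron–Frobenius the iterates $\Psi^m$ converge to $\varrho$ uniformly on $[0,\infty)$. The ratios $\rho_k$ are bounded. For fixed $m$, the errors with $k\le m$ vanish as $N\to\infty$, so $\rho_0-\Psi^m(\rho_m)\to0$. Hence $\varrho_N=\rho_0\to\varrho$.

Suppose $\alpha=0<\beta$. Then $1/\Psi(\rho)=1/(\chi\rho)+\kappa$, where $\kappa=(\Delta+\beta)/\beta$. Unrolling gives
$$\frac1{\rho_0}=\kappa\sum_{k=1}^n\chi^{1-k}\Pi_k+\frac{\chi^{-n}\Pi_n}{\rho_n},$$
where $\Pi_k$ is the product of the first $k$ reciprocal error factors. By (18), $\Pi_k\asymp1$, $\Pi_k=1+O(1/\log u_k)$, and $\sum_k|\Pi_k-1|=O(1)$. Also $\rho_n\asymp1$. Thus $1/\rho_0$ tends to $\kappa\chi/(\chi-1)=1/\varrho$ if $\chi>1$. It equals $\kappa n+O(1)$ if $\chi=1$, and has order $\chi^{-n}$ if $\chi<1$.

Suppose $\alpha=\beta=0$. Then $F_-=0$, and (11) and (18) give
$$F_+(N)\asymp g\,M_{++}^n\,u_1\cdots u_n\asymp g\,\Lambda(N).$$
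Lemma 6(2) gives $P_-=O(g/N)=o(1)$. So $F_+(N)\asymp N$ by (12), which determines the order of $g$. Under overlap, average Lemma 7 over $y\in[N,2N]$. The average window mass is at most $2D\mu_-([0,\infty))/N=O(NP_-)$. Hence $NP_-\ge cg$. ∎

## C Proofs of Propositions 2 and 3

When $\alpha+\beta>0$, (12) and the asymptotics of $y_i$ give
$$\frac{P_-}{P_+}\sim\frac{\sigma_+}{\sigma_-}\sqrt{\frac{s_-}{s_+}}\;\varrho_N.\tag{19}$$

**Proof of Proposition 2.** Take $s_+=s$ and $s_-=s+\lambda$, with $s,\lambda>0$. Lemma 9 and (19) give, in every case,
$$\frac{\mu(\mathbb R)}{N^2}=\frac{P_+}{s}+\frac{P_-}{s+\lambda}\longrightarrow\frac{(1-w)s^{-1/2}+w(s+\lambda)^{-1/2}}{(1-w)s^{1/2}+w(s+\lambda)^{1/2}}.\tag{20}$$

The limit is Lamperti's transform $\mathbb E[1/(s+\lambda W)]$. To check this, represent (4) as $W=w^2Y^2/(w^2Y^2+(1-w)^2)$ with $Y$ standard Cauchy, and use $\mathbb E[1/(Y^2+k^2)]=1/(k(k+1))$ for $k>0$. Differentiating at $\lambda=0$ gives $\mathbb EW=w$.

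Let $A_T=\#\{t<T:X_t<0\}$ and $H_N(\tau)=\mathbb E\exp(-\lambda A_{\lfloor\tau N^2\rfloor}/N^2)$. By the definition of $\mu$, the left side of (20) equals $\int_0^\infty e^{-s\tau}H_N(\tau)\,d\tau+o(1)$. The right side is the Laplace transform of $\tau\mapsto\mathbb Ee^{-\lambda\tau W}$.

The functions $H_N$ are monotone and take values in $[0,1]$. Helly's theorem and uniqueness of Laplace transforms give $H_N(1)\to\mathbb Ee^{-\lambda W}$ for every $\lambda>0$. With $N=\sqrt T$, this proves $A_T/T\Rightarrow W$.

Finally, the number of rival draws differs from $A_T$ by at most the number of jumps before time $T$. The mean of that number is at most $\sum_{t<T}\mathbb Ee^{-|X_t|}=O(g)=o(T)$. This proves the limit law, and bounded convergence gives $R_T/T\to\Delta w$. ∎

**Removing the discount.** For $c_t\ge0$, put $C(T)=\sum_{t<T}c_t$ and $\widehat C(T)=\sum_t(1+1/T)^{-t-1}c_t$. We use two standard facts.

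First, Karamata's theorem (Feller, 1971, XIII.5) states that $\widehat C(T)\sim Tl(T)$, with $l$ slowly varying, implies $C(T)\sim Tl(T)$.

Second, suppose $\widehat C\asymp\omega$, where $\omega(aT)=O(a^2\omega(T))$ uniformly for $a\ge1$ and large $T$. Then $C\asymp\omega$. The upper bound follows from $C(T)=O(\widehat C(T))$. For the lower bound, when $T\ge a$,
$$\widehat C(T/a)\le C(T)+\sum_{k\ge0}e^{-2^{k-1}a}\,C(2^{k+1}T).$$
For a large fixed $a$, the upper bound makes the sum at most half the left side. Hence $C(T)\ge c\,\omega(T/a)\ge c'\omega(T)$.

All the rates in Proposition 3 satisfy this growth condition. We also use $\Lambda(\sqrt T)\asymp\Lambda(T)$ and $\log^*\sqrt T=\log^*T+O(1)$.

**Proof of Proposition 3.** Take $s_\pm=1$ and $N=\sqrt T$. The discounted regret is
$$\widehat R=\Delta\int(1+e^X)^{-1}\,d\mu=\Delta N^2P_-+O(g).$$
Parts 1–3 follow from Lemma 9, (19) and the two facts above.

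For part 4, note that $\alpha=\beta=0$. Put $m=\min_zr_z(+)$, so that $\bar r(-)<m<\bar r(+)$. Let $x_1$ be the state at which $\bar V^\pi=m$. We claim that $X_t\ge\min\{X_0,x_1\}$ for all $t$.

In this region $\bar V^\pi\ge\max_zr_z(-)$, so a rival draw cannot lower $X$. An optimal draw cannot lower $X$ when $X\le x_1$. When $X>x_1$, it leads to a state no lower than
$$f(X)=X+\eta(m-\bar r(+))+\eta e^{-X}(m-\bar r(-)).$$
We have $f(x_1)=x_1$, and $f'\ge1-\eta(\bar r(+)-m)\ge0$ on $[x_1,\infty)$. This proves the claim.

Since $X_t$ is bounded below, $\widehat R=O(g)$. Lemma 6(4) gives $\widehat R\ge cg$. Lemma 9(4) and removal of the discount finish the proof. ∎

## D Proof of Proposition 4

Put $p=\pi(a^*)$, $X=\log(p/(1-p))$ and $\xi=\eta(r_Z(a^*)-\bar r(a^*))$. Let $A=r_Z(a)-\bar V^\pi$ be the sampled advantage, which is bounded.

Drawing $a^*$ adds $\eta A/p$ to $X$. This equals $\xi+O(e^{-X})$ when $X\ge0$. Drawing a rival $a$, with $\tilde\pi=\pi(a)/(1-p)$, adds
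$$-\log\big(1-\tilde\pi+\tilde\pi e^{\eta A/\pi(a)}\big)\le-\frac{\eta A}{1-p},\tag{21}$$
by Jensen's inequality.

**No convergence.** Start from any logits with $X\ge b$, where $b$ is a large constant. Freeze $X$ once it falls below $b$ or a rival is drawn. In the latter case, omit that update.

Since $\mathbb Ee^{-\xi/2}>1$, the process $e^{-X/2}$ has drift at least $ce^{-X/2}$ before freezing. It is bounded by $Ce^{-b/2}$. Summing over the active rounds gives $\mathbb E\sum e^{-X_t/2}\le Ce^{-b/2}$. A rival therefore causes the freeze with probability at most $\mathbb E\sum e^{-X_t}\le Ce^{-b}\le1/2$.

If the process never freezes, finiteness of the sum forces $X_t\to\infty$. This has probability zero, because $X-e^{-X/2}$ is a supermartingale bounded below. So from any logits, $X$ falls below $b$ with probability at least $1/2$. By Lévy's zero–one law, $X_t<b$ infinitely often almost surely.

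**Polynomial regret.** Define $\mu$ on logit vectors as in Appendix B, with $s_\pm=1$ and with side and depth read from $X$. Identity (8) still holds. Put
$$f_y=\int\min\{1,ye^{-|X|}\}\,d\mu,\qquad Q=\int(1-p)\,d\mu.$$
Let $\phi$ be as in Lemma 5, with $\phi\le y$ and $y\ge1$. An optimal draw raises $X$ by at most $C/p$, and a rival draw raises it by at most $C/(1-p)$. Hence
$$L[\phi(X)]\le\mathbf 1\{X\ge0\}\big(\mathbb E\phi(X+\xi)-\phi(X)\big)+C\min\{1,ye^{-|X|}\}.$$
The two test functions of Lemma 6 now give
$$\mu_+([y,y+1])\le Cy(1+f_1)\quad(y\ge1),\qquad NP_+\le C(1+f_N).\tag{22}$$

Also $f_1\le2Q$ and $N^2P_-\le2Q$. The first bound in (22) therefore gives $f_N\le C(1+Q)\log^2N$. The second, with $P_++P_-=1$, gives $Q\ge cN/\log^2N$.

Rounds after $3N^2\log N$ contribute at most $1$ to $Q$. Choosing $N$ so that $T=3N^2\log N$ proves part 1.

**Linear regret.** Under the assumption of part 2, there is $\delta\in(0,\min\{q_E,q_H\}]$ such that $\eta A\ge\delta$ for rival draws in $E$, and $\eta A\le-\delta$ for optimal draws in $H$. By (21), from every state $X$ falls by at least $\delta$ with probability at least $\delta$.

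Put $\gamma=4/\delta^2$ and $\Phi=h(-X)$, where now
$$h(u)=\begin{cases}e^{\gamma(u-b)}/\gamma,&u\le b,\\ 1/\gamma+N(1-e^{-(u-b)/N}),&u\ge b.\end{cases}$$
This function is increasing, continuously differentiable and $1$-Lipschitz, with $h''\ge-1/N$. Write $x=|X|$ and $\nu=\min\{1,Ne^{-x}\}$, and take $b$ large. There are three ranges.

- If $x\le b$, then $h(-X+\delta)\ge\gamma\delta h(-X)/2$. Hence $L\Phi\ge h(-X)\ge h(-b)$.
- If $X>b$, the most likely rival is drawn in $E$ with probability at least $ce^{-x}$. Afterwards $-X\ge\delta e^x-x-\log K$. Hence $L\Phi\ge c\nu-e^{-x}$.
- If $X<-b$, the bound in (21) is bounded and has conditional mean $O(e^{-x})$. Rival draws thus contribute at least $-C/N-Ce^{-x}$. Optimal draws lose at most $1+x$. Those in $H$ have probability at least $ce^{-x}$, and gain at least $c\min\{e^x,N\}$ when $x\le N$. Hence
$$L\Phi\ge c\nu\,\mathbf 1\{x\le N\}-C(1+x)e^{-x}-C/N.$$

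In the last two ranges the constants do not depend on $b$. For $b$ and $N$ large, $e^{-x}/\nu$ is small on $x>b$, and $(1+x)e^{-x}/\nu$ is small on $b<x\le\sqrt N$. On $x>\sqrt N$, both $\nu$ and $(1+x)e^{-x}$ are at most $1/N$. After fixing $b$, we therefore have everywhere
$$L\Phi\ge c\nu-\frac CN\,\mathbf 1\{X<0\}.$$

Since $\int\varepsilon\Phi\,d\mu\le1+NP_-$, identity (8) gives $f_N\le C(1+NP_-)$. With (22), this yields $P_+\le CP_-+O(1/N)$. So $P_-\ge c$ and $Q\asymp N^2$. Removing the discount as in Appendix C gives $R_T=\Omega(T)$. ∎
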